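# Backward Stable Orthogonalization with log₂κ + O(log log(1/u)) Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonalization by matrix products is accelerated by polynomials that rise steeply at zero, and such polynomials amplify rounding errors. We show that the fastest possible rate is nevertheless compatible with backward stability. Suppose that the singular values are known to lie in $[1/\kappa,1]$, that each matrix operation has normwise relative error at most $u$, and that $\kappa u$ is below an absolute constant. We compute the polar factor with backward error $O(u)$ using $\log_2\kappa+O(\log\log(1/u))$ matrix products. Every fixed sequence of products and linear combinations with this guarantee needs $\log_2\kappa+\Omega(\log\log(1/u))$ products. In the same error model, iterations $X\leftarrow Xq(X^TX)$ with backward error $O(u)$ need a leading constant strictly above one. For a fixed tolerance, $\log_2\kappa+O(1)$ products suffice with $u$ a small multiple of $1/\kappa$. The constants are large, so the results are asymptotic.

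## 1 Introduction

A matrix $X\in\mathbb R^{M\times N}$ of full column rank factors uniquely as $X=QH$, where $Q$ has orthonormal columns and $H$ is symmetric positive definite. The polar factor $Q$ is used in the Muon optimizer (Jordan et al., 2024) and in optimization with orthogonality constraints. It can be approximated by iterations that need only matrix products:
$$X_{i+1}=X_i\,q_i(X_i^TX_i),\qquad X_0=X. \tag{1}$$
The choice $q_i(s)=(3-s)/2$ is the Newton–Schulz iteration.

Grishina, Smirnov and Rakhuba (2025) choose the $q_i$ by Chebyshev alternation, and seek the largest derivative at zero for a given budget of products. If the singular values lie in $[1/\kappa,1]$, their cubic iteration needs about $1.45\log_2\kappa$ products. A degree argument shows that at least about $\log_2\kappa$ are necessary.

The natural way to close this gap is to use fewer steps of higher degree. But a step that lifts small singular values by a large factor multiplies $X_i$ by a matrix of large norm, and its rounding error is correspondingly large. We ask how many products are needed when the answer must be backward stable.

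We work in the normwise error model of Section 3.1, with $\kappa$ known and $\kappa u$ sufficiently small. The contributions are as follows.

- We prove that backward error $O(u)$ costs $\log_2\kappa+\Theta(\log\log(1/u))$ products. In our algorithm only $O(1)$ of them involve the long dimension $M$ (Theorems 3.2 and 3.4).
- We prove that no iteration (1) attains this count for all $\kappa$ and $u$. Backward error $\Gamma u$ forces $\Omega(\log\kappa/\log(3\Gamma))$ products beyond the degree bound, however the $q_i$ are chosen and evaluated (Theorem 3.4).
- For inexact orthogonalization with a fixed tolerance, we obtain $\log_2\kappa+O(1)$ products together with $\log_2(1/u)=\log_2\kappa+O(1)$ (Theorem 3.3).

The algorithm builds one spectral filter per dyadic scale, at one product each (Section 4). The filters give a fast but unstable approximation. The same filters then solve a Lyapunov equation with few further products, and one Newton correction removes the instability (Section 5).

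## 2 Related work

**Polynomial iterations.** Optimized coefficients for (1) were derived by Chen and Chow (2014), Grishina et al. (2025) and Amsel et al. (2025). The last paper proves optimality among compositions with prescribed degrees. Amsel et al. (2026, Section 6.3) ask what arbitrary polynomials computed with a given number of products can achieve. Rubensson et al. (2026) use efficiently evaluated polynomials of degree eight for the related step function.

**Long computations on the Gram matrix.** Gram Newton–Schulz (Zhang et al., 2026) and Polar Switch (Du and Su, 2026) use a few steps (1) of high degree. Polar Switch is the closest in aim to this paper: it searches numerically for short programs under a rounding constraint. Hu et al. (2026) take linear combinations of repeated squares of $I-X^TX$, and our filters are read from repeated squares in a similar way. To our knowledge, none of these works proves a count with leading constant one.

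**Stability.** Nakatsukasa and Higham (2012) give sufficient conditions for backward stability of polar iterations and show that aggressive scaling can destroy it. We borrow four tools from the numerical literature:

- stacking $X$ on a multiple of $I$, as in QDWH (Nakatsukasa et al., 2010);
- solving Lyapunov equations by Newton's sign iteration (Roberts, 1980);
- the scaling of Byers and Xu (2008) for that iteration;
- Newton's method as iterative refinement (see Tisseur, 2001).

## 3 Matrix products in finite precision

### 3.1 Programs and stability

All norms are spectral. The letters $c,C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

A *program* is a fixed sequence of transpositions, products $AB$ and combinations $\alpha A+\beta B$, applied to $X$, the identity and earlier results. Shapes must be compatible for all $M\ge N$. We count only products. In *precision* $u$, transposition is exact, and the other operations add an arbitrary error $E$ with
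$$\|E\|\le u\|A\|\|B\|\qquad\text{or}\qquad \|E\|\le u(|\alpha|\|A\|+|\beta|\|B\|), \tag{2}$$
respectively. For the programs we construct, floating-point arithmetic without overflow or underflow satisfies (2) with $u$ equal to $O(MN)$ times the unit roundoff (Higham, 2002, Chapter 3).

**Definition 3.1.** A program is *$\Gamma$-stable* for $(\kappa,u)$ if the following holds for every $X$, of any size, with singular values in $[1/\kappa,1]$, and for all errors allowed by (2). Its output $\widehat Q$ satisfies
$$\|\widehat Q-Q\|\le\Gamma u,\qquad \|X-QH\|\le\Gamma u$$
for some $Q$ with orthonormal columns and some symmetric positive definite $H$.

### 3.2 Upper bounds

**Theorem 3.2.** *There are absolute constants $c,C,\Gamma>0$ such that, whenever $\kappa\ge2$ and $\kappa u\le c$, some $\Gamma$-stable program uses at most*
$$\log_2\kappa+C\log\log(1/u)$$
*products. All but $C$ of them are products of $N\times N$ matrices.*

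*Proof.* See Appendix G.

**Theorem 3.3.** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. For every $\kappa\ge2$, some program with at most $\log_2\kappa+C_\delta$ products approximates the polar factor to error $\delta$, for all $X$ with singular values in $[1/\kappa,1]$ and in every precision $u\le1/(C_\delta\kappa)$.*

*Proof.* See Appendix D.

This is the natural order of precision. A perturbation of size $u\le1/\kappa$ can already move the polar factor of $\operatorname{diag}(1,1/\kappa,1/\kappa)$ by a constant times $\kappa u$.

### 3.3 Lower bounds

Call a program a *restarted iteration* if it follows (1) with nonconstant polynomials $q_i$. Each step forms $X_i^TX_i$, evaluates $q_i$ from that matrix by an arbitrary program, and multiplies by $X_i$.

**Theorem 3.4.** *Let $\kappa\ge2$, $\Gamma\ge1$ and $\Gamma u\le1/(4\kappa)$. Put*
$$m_*=\log_2\kappa+\log_2\ln\frac1{\Gamma u}-2.$$

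*(i) Every $\Gamma$-stable program uses at least $m_*$ products.*

*(ii) The number of products in a $\Gamma$-stable restarted iteration is at least*
$$m_*+\log_2\frac43\cdot\frac{\ln(\kappa/2)}{\ln(3\Gamma)}.$$

*Proof.* See Appendix A.

Part (ii) concerns the worst-case errors permitted by (2). It makes no claim about the errors of a particular machine.

## 4 Chebyshev-type polynomials with one product per scale

In this section arithmetic is exact, and $s\in[0,1]$ represents an eigenvalue of the Gram matrix. *Band $i$* is the interval $(4^{-i-1},4^{-i}]$.

The Chebyshev map $\tau\mapsto4\tau(1-\tau)$ lifts band $i$ to order one in $i$ products. After that the values in this band merely oscillate. We use the later products to perform a second computation on the bands already lifted, while they continue to lift the others.

The first step is to damp the oscillation at almost no loss of slope. For $n\ge16$ put $\eta=2^{-n/2}$ and $r_i=(1-\eta)^{2^{i-1}}$, and define
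$$\tau_1=4w(1-w),\qquad \tau_{i+1}=4y_i\,(1-w+r_iw-y_i)\quad(1\le i<n), \tag{3}$$
where $y_1=(1-\eta)\tau_1$ and $y_i=\tau_i$ for $i\ge2$. The polynomial $K_n(w)=\tau_n$ costs $n$ products and has slope $(1-\eta)4^n$ at zero. One more product gives
$$\Phi_n(w)=4y(1-y),\qquad y=K_n(w)+w/2.$$

**Lemma 4.1.** *For $w\in[0,1]$,*
$$0\le\tau_i\le\min\{1,4^i(1-w)\},\qquad K_n(w)\le1-w,\qquad 0\le1-\Phi_n(w)\le(1-w)^2.$$

*Proof.* See Appendix B.

Thus $\Phi_n$ lifts tiny inputs at almost the Chebyshev rate and drives every positive input towards one. Its iterates serve as a switch between the two computations.

**Proposition 4.2.** *For every $m\ge1$, a program with $m+O(1)$ products computes polynomials $P_0,\dots,P_m$ such that:*

*(i) $0\le P_j\le4$ on $[0,1]$;*

*(ii) $P_j\ge c$ on band $j$;*

*(iii) $P_j\le C\,16^{-(j-i)}$ on band $i$, for $0\le i<j$.*

*Every product takes values in $[0,1]$. Every factor, and every $P_j$, is a combination of $O(m)$ terms among $1$, $s$ and earlier products, with coefficients of total absolute value $O(1)$.*

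**Corollary 4.3.** *Let $g_0,\dots,g_m>0$ satisfy $1/2\le g_{j+1}/g_j\le2$. One further product gives*
$$\Pi_g(s)=s\sum_{j=0}^m4^jg_jP_j(s),$$
*and $cg_i\le\Pi_g\le Cg_i$ on band $i$, for $0\le i\le m$.*

*Proofs.* See Appendix C.

For $g_j=2^j$, the polynomial $\Pi_g$ is within a constant factor of $s^{-1/2}$. Other choices of $g$ will replace the matrix inversions in Newton's sign iteration.

## 5 Application to orthogonalization

For positive definite $H$, let $\mathcal L_H(F)$ be the solution $\Omega$ of $H\Omega+\Omega H=F$. Then
$$\mathcal L_H(F)=\int_0^\infty e^{-tH}Fe^{-tH}\,dt,\qquad \|\mathcal L_H(F)\|\le\frac{\|F\|}{2\lambda_{\min}(H)}. \tag{4}$$

### 5.1 Moderate condition numbers

**Proposition 5.1.** *There is an absolute constant $\alpha\in(0,1/100]$ with the following property. Let $u$ be sufficiently small, let $b\ge1$ be an integer with $2^b\le u^{-\alpha}$, and let $Z=UH$ be the polar decomposition of a matrix with singular values in $[2^{-b},1]$. In precision $u$:*

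*(i) $b+O(\log\log(1/u))$ products give $U$, $H$ and $H^{-1}$ with errors at most $u^{0.9}$;*

*(ii) for any $N\times N$ matrix $F$, another $O(\log\log(1/u))$ products give $\mathcal L_H(F)$ with error at most $u^{0.9}\|F\|$.*

*Only two products involve the long dimension.*

*Proof.* See Appendix E.

Let $Q_0\approx U$, and let $W_0\approx H$ be symmetric. Their residuals are $R_1=Z-Q_0W_0$ and $R_2=I-Q_0^TQ_0$. Linearizing the equations $QW=Z$ and $Q^TQ=I$ at $(U,H)$ gives the corrections
$$\Delta W=\mathcal L_H(Z^TR_1+R_1^TZ-HR_2H),\qquad \Delta Q=(R_1-U\Delta W)H^{-1}. \tag{5}$$

**Proposition 5.2.** *Under the hypotheses of Proposition 5.1, the program that returns $Q_0+\Delta Q$ is $O(1)$-stable for $(2^b,u)$. It uses $b+O(\log\log(1/u))$ products, of which $O(1)$ involve the long dimension.*

*Proof.* See Appendix F.

### 5.2 Condition numbers up to $c/u$

Stacking $X$ on $\mu I$ gives a matrix with condition number $O(1/\mu)$. The top block of its polar factor is $X(X^TX+\mu^2I)^{-1/2}$. This block has the same polar factor as $X$, and its small singular values are larger by about $1/\mu$. Both properties survive rounding.

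**Proposition 5.3.** *Let $K\ge1$, $u^{1/9}\le\mu\le1/8$, $\|X\|\le3/2$ and $\sigma=\sigma_{\min}(X)>0$. Suppose that $W$ is symmetric positive definite and*
$$\left\|\begin{pmatrix}X\\ \mu I\end{pmatrix}-\begin{pmatrix}Y\\T\end{pmatrix}W\right\|\le Ku,\qquad \|Y^TY+T^TT-I\|\le Ku.$$
*If $u/\sigma$ is sufficiently small in terms of $K$, then the following hold.*

*(i) $\|Y\|\le3/2$ and $\sigma_{\min}(Y)\ge\frac16\min\{1,\sigma/\mu\}$.*

*(ii) Suppose $\|Y-QH_Y\|\le Ku$, where $Q^TQ=I$ and $H_Y$ is symmetric positive definite. Then $\|X-QH\|\le K'u$ for some symmetric positive definite $H$, where $K'$ depends only on $K$.*

*Proof.* See Appendix G.

**Algorithm 1. Stable orthogonalization.**

1. Set $r=\lceil2/\alpha\rceil$, $b=\lceil r^{-1}\log_2\kappa\rceil+3$ and $\mu=2^{-b}$.
2. Repeat $r$ times: apply the program of Proposition 5.2 to $\frac12\binom{X}{\mu I}$, and replace $X$ by the top block of its output.
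3. Apply the program of Proposition 5.2 to $X/2$ and return its output.

## 6 Conclusion

In the normwise error model, with $\kappa$ known and $\kappa u$ small, backward stable orthogonalization costs $\log_2\kappa+\Theta(\log\log(1/u))$ products. Restarting alone cannot achieve this, but a correction built from stored filters can. We have not determined the constant in the second term. Our constants are also far too large to compete at the condition numbers typical of Muon. Finding short programs with the same structure remains open.

## A Proof of Theorem 3.4

Put $\delta=\Gamma u\le1/8$, and let $m$ be the number of products.

**(i)** By induction over the program, results of shape $M\times N$ or $N\times M$ are odd in $X$, and results of square shape are even. On a scalar input without errors, the output is therefore an odd polynomial $\phi$ of degree $d\le2^m$. Since $\delta<1/\kappa$, Definition 3.1 forces $Q=1$. Hence $|\phi-1|\le\delta$ on $[1/\kappa,1]$.

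The polynomial $1-\phi(\sqrt s)^2/(1+\delta^2)$ has degree $d$ and equals $1$ at $s=0$. Its modulus on $[\kappa^{-2},1]$ is at most $2\delta/(1+\delta^2)$. A real polynomial of degree $d$ bounded by one on $[-1,1]$ is bounded by $\cosh(d\operatorname{arcosh}|x|)$ at real points $|x|>1$ (Rivlin, 1990). After an affine change of variable this gives
$$\cosh\ln\frac1\delta\le\cosh\Big(d\ln\frac{\kappa+1}{\kappa-1}\Big).$$
Consequently
$$d\ge\frac{\kappa-1}2\ln\frac1\delta\ge\frac\kappa4\ln\frac1\delta=2^{m_*}. \tag{6}$$
The bound on $d$ holds for any odd approximation with error $\delta<1$. So the count in Theorem 3.3 is also optimal up to a constant depending on $\delta$.

**(ii)** Suppose there are $p$ steps, and take $X=\operatorname{diag}(1,1,1/\kappa)$. Without errors, $X_i=\operatorname{diag}(a_i,a_i,e_i)$. The entries are nonzero, because $a_p$ and $e_p$ are within $\delta$ of one. The numbers $\gamma_i=|e_{i+1}a_i/(e_ia_{i+1})|$ satisfy
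$$\prod_{i<p}\gamma_i=\kappa|e_p/a_p|\ge\kappa/2.$$

The last product of step $i$ may have an error of norm
$$u\|X_i\|\,\|q_i(X_i^TX_i)\|\ge u\gamma_i|a_{i+1}|.$$
Add $u\gamma_ia_{i+1}\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ to its leading block, and make no other error. That block becomes a multiple of a rotation through an angle $\vartheta$ with $\tan\vartheta=u\gamma_i$. Later steps only rescale it. The leading block of $\widehat Q$ is therefore $t$ times this rotation, and stability gives $|t|\ge1-\delta$.

Stability also gives $\|\widehat Q^TX-H\|\le2\delta$. Taking skew-symmetric parts yields $|t\sin\vartheta|\le2\delta$, so $\tan\vartheta\le3\delta$ and $\gamma_i\le3\Gamma$. Hence
$$p\ge\frac{\ln(\kappa/2)}{\ln(3\Gamma)}.$$

If $q_i$ takes $k_i$ products, the step takes $k_i+2$ and has degree at most $2^{k_i+1}+1\le\frac34\,2^{k_i+2}$. Thus $d\le(3/4)^p2^m$, and (6) completes the proof. ∎

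## B Proof of Lemma 4.1

Write $d=1-w$ and $a_i=d+r_iw$. We have $0\le y_1\le1-\eta\le a_1$. If $0\le y_i\le a_i$, convexity of the square gives
$$0\le\tau_{i+1}\le a_i^2\le d+r_i^2w=a_{i+1}\le1.$$
Also $\tau_1\le4d$ and $\tau_{i+1}\le4a_i\tau_i$. This proves the first claim.

Let $r=r_{n-1}$. For $n\ge16$ we have $r\le\exp(-2^{n/2-2})\le4^{-n}/2$.

- If $\sqrt d\ge2r$, then $r(1+\sqrt d)\le\sqrt d$. Hence $a_{n-1}=d+r(1-d)\le\sqrt d$, and $K_n\le a_{n-1}^2\le d$.
- Otherwise $d<4r^2\le r$, so $a_{n-1}\le2r$ and $K_n\le8r\cdot4^{n-1}d\le d$.

Finally, $y=K_n+w/2$ lies in $[w/2,1-w/2]$, so $1-\Phi_n=(1-2y)^2\le(1-w)^2$. ∎

## C Proofs of Proposition 4.2 and Corollary 4.3

Fix a sufficiently large absolute constant $n_0$. All inequalities between explicit functions of $n$ below hold for $n\ge n_0$.

### C.1 Construction

Divide the integer times $k\le m+16n_0^2$ into consecutive *stages* $I_n$, $n\ge n_0$, of length $16n^2$. Stage $n_0$ is last, and stage $n+1$ immediately precedes stage $n$. Each positive time carries one product, with result $\tau_k$. Each time also has a *record* $h_k$, and each stage has an *output* $z_n$. Records and outputs are linear combinations.

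A stage is *idle* if it contains a nonpositive time. In idle stages put
$$\tau_k=4^ks\quad(k\le0),\qquad \tau_k=4\tau_{k-1}(1-\tau_{k-1})\quad(k>0),\qquad h_k=\tau_k/2,$$
and let $z_n$ be the last $\tau_k$ of the stage.

All other stages are *active*. For an active stage $n$, let $J=I_{n+2}\cup I_{n+1}$ and $k_0=\min J$, so that $|J|\le33n^2$. Put $\rho=2^{-1/8}$, and let $\omega_k$ be proportional to $\rho^k$ with $\sum_J\omega_k=1$. Since $1/(1-\rho)<13$,
$$\rho^{k-k_0}/13\le\omega_k\le\rho^{k-k_0}.$$
Define the two averages
$$\bar h=\frac1{|J|}\sum_Jh_k,\qquad v=\sum_J\omega_kh_k.$$
The stage consists of three parts.

1. Put $y=(1-4^{-n})z_{n+1}+4^{-n}\bar h$ and compute $w_0=4y(1-y)$. Its record is $w_0/2$.
2. Compute $w_{i+1}=\Phi_n(w_i)$ for $0\le i<5n$. Put $w=w_{5n}$ and compute $K_n(w)$. The record of $w_i$ is $w_i/2$. The record of a product $\tau$ inside $K_n(w_i)$, $0\le i\le5n$, is $(\tau+w_i)/2$.
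3. Put $y_0=K_n(w)+v/2$. Use the remaining $L=11n^2-6n-1\ge10n^2$ products for
$$y_{l+1}=4y_l(1-w/2-y_l),\qquad 0\le l<L.$$
The record of $y_l$, $l\ge1$, is $y_l+w/4$. The output $z_n$ is the last record.

Within the stage, write
$$h^*=\max_Jh_k,\qquad \sigma=1-w_0,\qquad d=1-w,\qquad \beta=1-2v,\qquad \xi_l=2-w-4y_l.$$

### C.2 All values stay in $[0,1]$

We prove by induction that products, records and outputs lie in $[0,1]$, and that the first record of each stage is at most $1/2$. This is clear for idle stages.

In part 1 we have $y\ge4^{-n}h^*/|J|$. Since $h_{k_0}\le1/2$, we also have $1-y\ge4^{-n}/(2|J|)$. Using $4y(1-y)\ge2\min\{y,1-y\}$ and then Lemma 4.1,
$$w_0\ge8^{-n}h^*,\qquad d\le\sigma^{32^n}\le\sigma\exp(-3^nh^*). \tag{7}$$
Lemma 4.1 also keeps the values of part 2 in $[0,1]$.

Next, $v\le h^*$ and $v\le1-\omega_{k_0}/2\le25/26$. By (7) and concavity,
$$w\ge1-\exp(-3^nv)\ge v.$$
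Hence $0\le y_0\le1-w/2$. The map in part 3 preserves the interval $[0,1-w/2]$, which completes the induction. The final two sentences of Proposition 4.2 now follow from the formulas, with $P_j$ as defined in C.5.

Direct substitution gives
$$\xi_{l+1}=\xi_l^2-d-d^2,\qquad |\xi_l|\le2,\qquad |\xi_0-\beta|\le3d. \tag{8}$$
The errors $e_l=|\xi_l-\beta^{2^l}|$ therefore satisfy $e_{l+1}\le3e_l+2d$, so
$$|\xi_l-\beta^{2^l}|\le4\cdot3^ld. \tag{9}$$

### C.3 Band $i$ is detected at time $i$

For $k\ge0$, the polynomials $\tau_k$ and $h_k$ have degree at most $2^k$ and vanish at zero. Each product has the form $\tau_{k+1}=4y(a-y)$, where $a(0)=1$, $y(0)=0$ and $y\ge(1-\epsilon_k)\tau_k$ on $[0,1]$.

In an active stage $n$, we have $\epsilon_k=4^{-n}$ once and $\epsilon_k=2^{-n/2}$ exactly $5n+1$ times. All other $\epsilon_k$ vanish. Their total is at most $1/6$, so $\tau_k'(0)\ge\frac56\,4^k$.

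The Markov brothers' inequalities (Rivlin, 1990) state that a polynomial of degree at most $D$ mapping $[0,1]$ into itself satisfies $|p'|\le D^2$ and $|p''|\le\frac23D^4$ there. It follows that $h_k\le4^ks$, which also holds for $k<0$. It also follows that $\tau_k\ge\frac12 4^ks$ whenever $4^ks\le1$. Since $h_k\ge\tau_k/2$,
$$h_k(s)\le\min\{1,4^ks\},\qquad h_i\ge1/16\ \text{ on band }i. \tag{10}$$

### C.4 Records of detected bands converge to $1/2$

Fix $s$ in band $i\ge0$. Say that stage $n$ is *late* if $i<\min I_n$. A late stage is active.

In a late stage, $h^*\ge1/16$. If $i\in J$, this is (10). Otherwise stage $n+1$ is late, and by induction and (7) it has a record $w/2\ge1/4$.

Let $D_n=\max_{I_n}|1-2h_k|$ for active stages and $D_n=1$ for idle ones. Put
$$\Delta_n=\max\{D_{n+1},D_{n+2}\}\le1,\qquad \theta_n=\exp(-2^n).$$
Then $|\beta|\le\Delta_n$ and $\sigma=(1-2y)^2\le\Delta_n^2$. In a late stage, (7) and (9) give
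$$|\xi_l-\beta^{2^l}|+2d\le\theta_n\Delta_n^2\qquad(0\le l\le L). \tag{11}$$
Moreover $v\ge\rho^{|J|}/208\ge2^{-5n^2}$ and $v\le25/26$. Hence $|\beta|^{2^L-1}\le\theta_n$, and
$$|1-2z_n|=|\xi_L|/2\le\theta_n\Delta_n. \tag{12}$$

Now suppose that stage $n+1$ is late, and put $E=\max\{D_{n+1},D_{n+2},D_{n+3}\}$. Applying (12) to stage $n+1$ shows that, in stage $n$,
$$\sigma\le(\theta_{n+1}+4^{-n})^2E^2\le4\cdot16^{-n}E^2.$$
By Lemma 4.1, the records of parts 1 and 2 satisfy $|1-2h_k|\le4^n\sigma$. By (11), those of part 3 satisfy $|1-2h_k|=|\xi_l|/2\le(1+\theta_n)E^2/2$. Therefore $D_n\le\frac23E^2$.

If $i\in I_e$, induction gives $D_{e-p}\le(2/3)^{2^{\lfloor(p-2)/3\rfloor}}$ for $p\ge2$. In particular,
$$\Delta_n\le C\exp(-c\,2^{p/3})\qquad\text{if }i\in I_{n+p}. \tag{13}$$

### C.5 The filters

Let $0\le j\le m$, and choose $n\ge n_0$ with $j\in I_{n+1}$. Stage $n$ is active. Using its variables, define
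$$l=\lceil(j-k_0)/8\rceil,\qquad P_j=\xi_l+2d.$$
Here $2n^2\le l\le L$. Property (i) follows from (8).

For $s$ in band $i\le j$, stage $n$ is late, so
$$|P_j-\beta^{2^l}|\le\theta_n\Delta_n.$$

*Case $i=j$.* By (10),
$$v\le\sum_k\rho^{k-k_0}\min\{1,4^{k-j}\}\le13\rho^{j-k_0}.$$
Thus $2^lv\le26$, and $P_j\ge e^{-104}-\theta_n\ge c$. This is (ii).

*Case $k_0\le i<j$.* Here $v\ge\rho^{i-k_0}/208$, so $|\beta|\le1-\rho^{i-k_0}/104$ and
$$P_j\le\exp(-2^{(j-i)/8}/104)+\theta_n.$$
Since $j-i\le33n^2$, property (iii) follows.

*Case $i<k_0$.* Stage $n+2$ is late, so (7) gives $h_{k_0}\ge8^{-n-2}/32$. Hence $|\beta|\le1-c\,8^{-n}$ and $|\beta|^{2^l-1}\le\theta_n$. As $|\beta|\le\Delta_n$, we obtain $P_j\le2\theta_n\Delta_n$. If $i\in I_{n+p}$, then by (13),
$$P_j\le C\exp(-2^n-c\,2^{p/3}),\qquad j-i\le16(p+1)(n+p)^2.$$
Again (iii) follows. ∎

**Proof of Corollary 4.3.** On band $i$ we have $1/4<4^is\le1$. All terms of $\Pi_g$ are nonnegative, and the term $j=i$ is at least $cg_i$. By (i) and (iii), term $j$ is at most $C\,2^{-|j-i|}g_i$. ∎

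## D Error propagation and proof of Theorem 3.3

Regard a program as an acyclic graph whose nodes are products or combinations of at most $\nu$ terms. Give each node a weight $\Lambda\ge1$ that bounds the norms of its exact operands. For a combination, $\Lambda$ must also bound the total absolute value of the coefficients.

**Lemma D.1.** *Let $g$ be the largest product of the numbers $7\Lambda^2$ along a directed path. If $g\nu u\le1$, every computed value is within $g\nu u$ of its exact value.*

*Proof.* Suppose the operands of a node have errors at most $e$, where $\nu u\le e\le1$. A product then has error at most $2\Lambda e+e^2+u(\Lambda+1)^2$. A combination, summed term by term, has error at most $\Lambda e+((1+u)^\nu-1)\Lambda(\Lambda+1)$. Both are at most $7\Lambda^2e$. Induct over the graph. ∎

The lemma does not require the computed matrices to commute or to be symmetric.

**Proof of Theorem 3.3.** Let $r$ be a large absolute constant, $b=\lceil r^{-1}\log_2\kappa\rceil$ and $\mu=2^{-b}$. Apply Corollary 4.3 with $m=b+1$ and $g_j=2^j$ at the argument $(s+\mu^2)/4$. After scaling, $b+O(1)$ products give a polynomial $q$ with
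$$c\le q(s)\sqrt{s+\mu^2}\le1\qquad(0\le s\le2).$$
In particular, $xq(x^2)$ has slope at least $c\,2^b$ at zero.

Suppose $\|X\|\le\sqrt2$ and $\sigma=\sigma_{\min}(X)$ is at least a constant times $1/\kappa$. Then $Y=Xq(X^TX)$ has the same polar factor as $X$, and
$$\|Y\|\le1,\qquad \sigma_{\min}(Y)\ge c\min\{1,2^b\sigma\}.$$
By Lemma D.1, the error in $q(X^TX)$ is $2^{O(b)}u$, which is $O(\sqrt\kappa\,u)$ for large $r$. Since $q\ge c$, the computed product has the form
$$Y(I+F)+E,\qquad \|F\|=O(\sqrt\kappa\,u),\qquad \|E\|=O(2^bu)=O(\kappa u)\,\sigma_{\min}(Y).$$
Its singular values are those of $Y$ times $1+O(\kappa u)$.

Along a path of full-rank matrices $A=QH$, differentiation gives
$$\dot Q=Q\,\mathcal L_H(Q^T\dot A-\dot A^TQ)+(I-QQ^T)\dot AH^{-1}.$$
For $\dot A=E$, (4) gives $\|\dot Q\|\le2\|E\|/\sigma_{\min}(A)$. For $\dot A=AF'$, it gives
$$\|\dot Q\|\le2\|F'\|\int_0^\infty\min\{\|H\|,1/t\}\,e^{-t\lambda_{\min}(H)}\,dt\le2\|F'\|\,(2+\ln\operatorname{cond}H).$$
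Moving linearly from $Y$ to $Y(I+F)$, and then adding $E$, therefore changes the polar factor by $O(\kappa u)$.

Repeat this step $r$ times. If $\kappa u$ is small, the assumptions on $X$ persist. After $\log_2\kappa+O(1)$ products the singular values lie in $[c,\sqrt2]$, and the polar factor has moved by $O(\kappa u)$. Finish with $O_\delta(1)$ Newton–Schulz steps, whose rounding error is $O_\delta(u)$ by Lemma D.1. ∎

## E Proof of Proposition 5.1

We describe the exact program first. Form $G=Z^TZ$ and evaluate $P_0,\dots,P_b$ at $G$.

**Inverse square root.** Corollary 4.3 gives a positive definite polynomial $\Pi$ in $G$ such that $A=\Pi G\Pi$ has spectrum in $[c,1]$. Starting from $Y=I$, iterate
$$Y\leftarrow Y(3I-AY^2)/2.$$
The matrix $A^{1/2}Y$ follows the Newton–Schulz iteration, so $\|Y\|=O(1)$ throughout. After $O(\log\log(1/u))$ steps, $P=\Pi Y$ satisfies $(1-u)I\preceq HP\preceq I$.

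Use $ZP$, $\widetilde H=GP$ and $P$ to approximate $U$, $H$ and $H^{-1}$. Their errors are at most $2^bu$.

**Lyapunov equation.** Put $\lambda_0=2^{b+1}$ and $t_0(x)=x$, and define
$$\lambda_{k+1}^2=\frac{\lambda_k+\lambda_k^{-1}}2,\qquad t_{k+1}=\frac{t_k+t_k^{-1}}{2\lambda_{k+1}}.$$
By induction, $t_k$ maps $[\lambda_0^{-1},\lambda_0]$ into $[\lambda_k^{-1},\lambda_k]$, and $\ln t_k$ is a $1$-Lipschitz function of $\ln x$. Also,
$$\ln\lambda_{k+1}=\tfrac12\ln\cosh\ln\lambda_k\le\min\{\tfrac12\ln\lambda_k,\ \tfrac14\ln^2\lambda_k\}.$$
Thus $\prod_k\lambda_k\le\lambda_0^2$, and $\lambda_{K-1}\le1+u$ for some $K=O(\log\log(1/u))$.

Start from $A_0=\widetilde H$, $B_0=I$ and $F_0=F$, and compute
$$A_{k+1}=\frac{V_k(A_k^2+B_k^2)}{2\lambda_{k+1}},\qquad B_{k+1}=V_kA_kB_k,$$
$$F_{k+1}=\frac{V_k(A_kF_kA_k+B_kF_kB_k)V_k}{2\lambda_{k+1}}.$$
The $V_k$ are polynomials in $G$, chosen below. With $\Omega=\mathcal L_{\widetilde H}(F)$, expanding the products proves by induction that
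$$A_k=t_k(\widetilde H)B_k,\qquad F_k=A_k\Omega B_k+B_k\Omega A_k. \tag{14}$$

We choose $V_k$ to keep the spectrum of $B_k$ in $[1/2,1]$. The numbers $g_j=1/t_k(2^{-j})$ satisfy the hypothesis of Corollary 4.3. By the Lipschitz property, $\Pi_g(G)$ is within a constant factor of $t_k(\widetilde H)^{-1}$.

Since $A_kB_k=t_k(\widetilde H)B_k^2$, a constant multiple $V$ of $\Pi_g(G)$ puts the spectrum of $VA_kB_k$ in $[c,1]$. A bounded number of steps $V\leftarrow V(2I-VA_kB_k)$ moves it into $[1/2,1]$. Each $k$ therefore costs $O(1)$ products.

For $k=K-1$, continue this inner iteration until $\|B_K-I\|\le u$. This takes $O(\log\log(1/u))$ further steps. By (14) and (4),
$$\|F_K/2-\mathcal L_H(F)\|\le2^{O(b)}u\|F\|.$$

**Rounding errors.** The values depending on $F$, and their allowed errors, scale with $F$. We may therefore assume $\|F\|=2^{-b}$, so that $\|\Omega\|\le1$. Apply Lemma D.1 with $\nu=O(b)$. The nodes on any directed path fall into three groups.

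- There are $O(b+\log\log(1/u))$ nodes of weight $O(1)$, from the filters, the iteration for $Y$ and the last inner iteration.
- There are $O(1)$ nodes for each $k$, of weight $(C\lambda_k)^{O(1)}$ by (14).
- There are $O(1)$ remaining nodes, of weight $2^{O(b)}$. In particular, a path meets at most one of the starting values for the $V_k$, since each depends only on $G$ and the filters.

Using $\prod_k\lambda_k\le\lambda_0^2$, all errors are at most $2^{O(b)}(\log(1/u))^{O(1)}u$. This remains true after division by $\|F\|$. For sufficiently small $\alpha$ and $u$, the bound is at most $u^{0.9}$. ∎

## F Proof of Proposition 5.2

Put $\theta=u^{0.9}$, and note that $16^b\theta^2\le u$. Let $Q_0$ be the computed approximation to $U$. Let $W_0$ be the exact symmetric part of the computed approximation to $H$; the program obtains it to error $O(u)$.

The residuals $R_1,R_2$ have norm $O(\theta)$. Their computed values $\widehat R_1,\widehat R_2$ have errors $O(u)$. The program evaluates (5) with $\widehat R_1$ and with the symmetric part $R_2'$ of $\widehat R_2$.

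Let $\Delta W$ and $\Delta Q$ denote the exact values of (5) for these data. Then $\Delta W$ is symmetric, and
$$\Delta Q\,H+U\Delta W=\widehat R_1,\qquad U^T\Delta Q+\Delta Q^TU=R_2'. \tag{15}$$
To check the second identity, multiply it by $H$ on both sides and use $HU^T=Z^T$. By (4),
$$\|\Delta W\|=O(2^b\theta),\qquad \|\Delta Q\|=O(4^b\theta).$$

The argument of $\mathcal L_H$ in (5) is computed to error $O(\theta^2)$. By Proposition 5.1 and (4), $\Delta W$ is computed to error $O(2^b\theta^2)$, and then $\Delta Q$ to error $O(4^b\theta^2)$. The output is therefore within $O(u)$ of $Q_1=Q_0+\Delta Q$.

Put $W_1=W_0+\Delta W$. Expanding and using (15),
$$Z-Q_1W_1=R_1-\widehat R_1+O(8^b\theta^2)=O(u),$$
$$I-Q_1^TQ_1=R_2-R_2'+O(16^b\theta^2)=O(u).$$
The matrix $W_1$ is positive definite, since $\|W_1-H\|=O(2^b\theta)<2^{-b}$. Finally, $Q_1$ is within $O(u)$ of its own polar factor. That factor and $W_1$ satisfy Definition 3.1. ∎

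## G Proofs of Proposition 5.3 and Theorem 3.2

### G.1 Proof of Proposition 5.3

Constants in this proof may depend on $K$. The hypotheses put the spectrum of $W$ in $[\mu/2,2]$.

**(i)** Clearly $\|Y\|\le1+O(u)$. For a unit vector $x$,
$$\|YWx\|\ge\sigma/2,\qquad \|Wx\|\le2(\|YWx\|+\mu).$$
Hence
$$\frac{\|YWx\|}{\|Wx\|}\ge\frac{\sigma}{2\sigma+4\mu}\ge\frac16\min\{1,\sigma/\mu\}.$$

**(ii)** We have $X=QH_YW+O(u)$. The main task is to show that $H_Y$ and $W$ commute up to $O(u)$.

There are matrices $E_1,E_2$ of norm $O(u)$ with
$$T^TT=I-H_Y^2+E_1,\qquad WT^TTW=\mu^2I+\mu E_2.$$
Since $\sigma_{\min}(T)\ge\mu/3$, the matrix $S=(I-H_Y^2)^{1/2}$ is well defined and has spectrum in $[\mu/4,1]$. It satisfies
$$WS^2W=\mu^2I+\mu E_2-WE_1W. \tag{16}$$

First we obtain a crude estimate for the symmetric matrix $D=W-\mu S^{-1}$. By (16),
$$(SWS)(SDS)+(SDS)(\mu S)=(SWS)^2-\mu^2S^2=O(u).$$
Here $SWS\succ0$ and $\mu S\succeq(\mu^2/4)I$. The integral formula for this Sylvester equation, as in (4), gives $\|SDS\|=O(u/\mu^2)$. Hence $\|D\|=O(u/\mu^4)$.

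Substitute $W=\mu S^{-1}+D$ into (16) and divide by $\mu$. The result is
$$SD+DS=E_3-\mu S^{-1}E_1S^{-1},\qquad \|E_3\|=O(u+u^2/\mu^9)=O(u).$$
Accordingly, write $D=D_1-D_2$, where $D_1=\mathcal L_S(E_3)$ and $D_2=\mu\mathcal L_S(S^{-1}E_1S^{-1})$. By (4), both
$$SD_1S=\mathcal L_{S^{-1}}(E_3)\qquad\text{and}\qquad SD_2S=\mu\mathcal L_S(E_1)$$
are $O(u)$. Therefore
$$S^2D=SE_3-\mu E_1S^{-1}-SDS=O(u).$$
Since $I-H_Y=(I+H_Y)^{-1}S^2$, we get $(I-H_Y)D=O(u)$. As $H_Y$ commutes with $S$,
$$H_YW-WH_Y=D(I-H_Y)-(I-H_Y)D=O(u).$$

Split $H_YW=H+\Sigma$ into symmetric and skew-symmetric parts. Then $\Sigma=O(u)$ and $X=QH+O(u)$. For small $u/\sigma$, this gives $\sigma_{\min}(H)>\|\Sigma\|$.

It remains to prove that $H$ is positive definite. For $0\le t\le1$, every eigenvalue of $H+t\Sigma$ is within $\|\Sigma\|$ of the spectrum of $H$, so none lies on the imaginary axis. At $t=1$ all eigenvalues are positive, because $H_YW$ is a product of positive definite matrices. By continuity, $H\succ0$. ∎

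### G.2 Proof of Theorem 3.2

Carry out operations on stacked matrices blockwise. They satisfy (2) with $5u$ in place of $u$. Each of the $O(1)$ stacked products costs two ordinary products.

Let $X_0,\dots,X_r$ be the computed iterates of Algorithm 1. We claim that
$$\|X_i\|\le3/2,\qquad \sigma_{\min}(X_i)\ge\min\{1/6,\ \kappa^{i/r-1}\}.$$
This holds for $i=0$. If it holds for $i$, the stored matrix $\frac12\binom{X_i}{\mu I}$ has singular values in $[2^{-b-2},1]$. When $\kappa u$ is small enough,
$$2^{b+2}\le64\,u^{-\alpha/2}\le(5u)^{-\alpha}.$$
Proposition 5.2 therefore applies and supplies the hypotheses of Proposition 5.3. Since $1/(6\mu)\ge\kappa^{1/r}$, part (i) of that proposition proves the claim for $i+1$.

The stored matrix $X_r/2$ has singular values in $[1/16,1]$. The last call returns $\widehat Q=Q+O(u)$, where $Q^TQ=I$ and $X_r=QH_r+O(u)$ for some $H_r\succ0$. Applying Proposition 5.3(ii) for $i=r-1,\dots,0$ gives
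$$X=QH_0+O(u),\qquad H_0\succ0.$$
All constants remain absolute because $r$ is absolute. The required smallness of $u/\sigma_{\min}(X_i)$ follows from $\kappa u\le c$.

The number of products is
$$r(b+2)+O(\log\log(1/u))=\log_2\kappa+O(\log\log(1/u)),$$
and only $O(1)$ of them involve the dimension $M$. ∎
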